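\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{obs}{Observation}
\newtheorem{alg}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A short convergence proof for the\\ modified simplified Jacobi-Davidson method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent The Modified Simplified Jacobi-Davidson (MSJD) method of Ravibabu corrects an approximate eigenvector by solving a least squares problem. We give a short proof of its global convergence theorem for Hermitian matrices, when the least squares problems are solved exactly and the method stops at a zero residual. From every starting vector, the iterates converge either to an eigenvector or to the bisector of two eigenvectors belonging to different eigenvalues. Multiple eigenvalues and singular shifted matrices are allowed. The proof passes to the limit in the least squares problem itself, and needs neither an estimate of the corrections nor a local convergence theorem. We also show that convergence to an eigenvector, if it does not terminate, has order at least five, and we correct the inequality in which this was originally stated.\\

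\noindent\textbf{keywords:} Jacobi-Davidson method, Least squares, Global convergence, Rayleigh quotient iteration

\section{Introduction}
The Jacobi-Davidson method \cite{slei} improves an approximate eigenvector by a correction orthogonal to it. Ravibabu \cite{ravi} proposed to choose this correction by least squares, and called the resulting single-vector iteration the MSJD method. The main convergence result of that paper, \cite[Theorem~3.4]{ravi}, concerns symmetric matrices. It says that the iterates approach an eigenvector or eigenspace for an eigenvalue $\rho$, or else a vector spanned by eigenvectors for two eigenvalues $\rho\pm\alpha$. The argument there uses a line search identity, two estimates of the correction, and three cases. The two estimates do not hold in general; see Example~\ref{ex:singular}. We prove the theorem for all Hermitian matrices, assuming exact least squares solutions, and we identify the limit.

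The closest earlier result is the theorem of Parlett and Kahan \cite{pk} on Rayleigh quotient iteration. Parlett \cite{grqi} extended it to normal matrices and introduced an alternating iteration, whose connection with MSJD is pointed out in \cite{ravi}. The standard proof \cite[Theorem~4.9.1]{par} has two branches. When the residuals tend to zero, it appeals to the local convergence theorem. When they do not, it uses the angles between residuals and iterates to derive an equation for the limit points. We replace both branches by one remark: at a limit point, the zero correction solves the least squares problem. The required equation is then just the normal equation.

The other ingredients are known. The decrease of the residuals is in \cite{pk,ravi}. The deduction that the shifts converge, because they have finitely many limit points and their steps tend to zero, is taken from the classical proof. Passing to the limit in a descent inequality is a standard device in optimization \cite{zang}. All that we use is proved below.

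Section~2 recalls the method, and Section~3 contains the convergence proofs. Section~4 gives examples which show the limits of the statements. Section~5 applies the same argument to other iterations, including Rayleigh quotient iteration. Section~6 contains closing remarks.

\section{The modified simplified Jacobi-Davidson method}
Let $A$ be a square matrix, and let $\|\cdot\|$ be the Euclidean norm. For a sequence of unit vectors $u_k$, write
\[
\rho_k=u_k^\ast Au_k,\qquad r_k=\|(A-\rho_kI)u_k\|
\]
for the Rayleigh quotients and the residual norms. The method starts from any unit vector $u_0$.

\begin{alg}[MSJD \cite{ravi}]\label{alg}
For $k=0,1,2,\ldots$:\\
Step 1: Among the vectors $w=u_k+(I-u_ku_k^\ast)t$, choose one, $w_k$, for which $\|(A-\rho_kI)w\|$ is least.\\
Step 2: Put $u_{k+1}=w_k/\|w_k\|$.
\end{alg}

If Step~1 has several minimizers, any of them may be chosen. The only exception is that the method stops when $r_k=0$; we then take $w_k=u_k$, so that the sequence is constant from there on. Since $\|w_k\|\geq1$, the iterates satisfy
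\begin{equation}\label{descent}
\|(A-\rho_kI)u_{k+1}\|\leq\big\|(A-\rho_kI)\big(u_k+(I-u_ku_k^\ast)t\big)\big\|
\qquad\mbox{for all $k$ and all $t$.}
\end{equation}
Besides this inequality, we need only the normal equation, in the form of \cite[Equation~(7)]{ravi}.

\begin{obs}\label{normal}
Let $A$ be Hermitian, $\theta$ real and $u$ a unit vector. If $w$ minimizes $\|(A-\theta I)w\|$ among the vectors $u+(I-uu^\ast)t$, then
\[
(A-\theta I)^2w=\|(A-\theta I)w\|^2\,u .
\]
\end{obs}
\begin{proof}
By minimality, $(A-\theta I)w$ is orthogonal to $(A-\theta I)z$ for every $z\perp u$. Hence $(A-\theta I)^2w$ is a multiple of $u$. To find the multiple, multiply by $w^\ast$ and use $w^\ast u=1$.
\end{proof}

\section{Convergence of the method}
Theorems~\ref{residual}, \ref{main} and \ref{order} carry the same numbers as their counterparts in \cite{ravi}. We begin with the residuals, for which the argument is the one given there.

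\begin{theorem}\label{residual}
Let $A$ be any square matrix, and let the unit vectors $u_k$ satisfy \eqref{descent}. Then $r_k$ decreases to a limit $\alpha\geq0$. Moreover, $\|(A-\rho_kI)u_{k+1}\|\to\alpha$ and $\rho_{k+1}-\rho_k\to0$.
\end{theorem}
\begin{proof}
The vector $(A-\rho_{k+1}I)u_{k+1}$ is orthogonal to $u_{k+1}$. So Pythagoras' theorem and \eqref{descent} with $t=0$ give
\begin{equation}\label{pyth}
r_{k+1}^2+|\rho_{k+1}-\rho_k|^2=\|(A-\rho_kI)u_{k+1}\|^2\leq r_k^2 .
\end{equation}
All three assertions follow.
\end{proof}

The key step is to use \eqref{descent} for every $t$, and not just for $t=0$.

\begin{lemma}\label{limit}
Let $A$ be Hermitian, and let the unit vectors $u_k$ satisfy \eqref{descent}. Then $\rho_k$ converges to a number $\rho$, and every limit point $u$ of $\{u_k\}$ satisfies
\begin{equation}\label{fixed}
(A-\rho I)^2u=\alpha^2u,\qquad u^\ast Au=\rho .
\end{equation}
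\end{lemma}
\begin{proof}
Let $u_k\to u$ along a subsequence, and put $\theta=u^\ast Au$. Along this subsequence $\rho_k\to\theta$, so $\|(A-\theta I)u\|=\alpha$. Fixing $t$ and passing to the limit in \eqref{descent}, we get
\[
\alpha\leq\big\|(A-\theta I)\big(u+(I-uu^\ast)t\big)\big\|\qquad\mbox{for all }t .
\]
Thus $w=u$ is a minimizer in Observation~\ref{normal}, and $(A-\theta I)^2u=\alpha^2u$. In particular, $\theta=\lambda\pm\alpha$ for some eigenvalue $\lambda$ of $A$.

By compactness of the unit sphere, every limit point of the bounded real sequence $\{\rho_k\}$ is such a $\theta$, so there are only finitely many. But $\rho_{k+1}-\rho_k\to0$, so any number between two limit points is also a limit point. Hence there is just one.
\end{proof}

The second lemma says that the component of $u_k$ in an eigenspace never changes direction. Sums over eigenvalues are taken over the distinct eigenvalues of $A$.

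\begin{lemma}\label{ray}
Let $A$ be Hermitian, and let the MSJD iterates have $r_k>0$ for all $k$. Then there are unit eigenvectors $x_\lambda$, one for each eigenvalue $\lambda$ and independent of $k$, such that
\[
u_k=\sum_\lambda c_{k,\lambda}\,x_\lambda\qquad\mbox{with all }c_{k,\lambda}\geq0 .
\]
\end{lemma}
\begin{proof}
Observation~\ref{normal} gives $(A-\rho_kI)^2u_{k+1}=\gamma_ku_k$, where $\gamma_k=\|w_k\|\,\|(A-\rho_kI)u_{k+1}\|^2\geq r_{k+1}^2>0$. Applying the orthogonal projector $P_\lambda$ onto the eigenspace of $\lambda$, we obtain
\begin{equation}\label{comp}
\gamma_k\,P_\lambda u_k=(\lambda-\rho_k)^2\,P_\lambda u_{k+1}.
\end{equation}
So each of $P_\lambda u_0,P_\lambda u_1,\ldots$ is a nonnegative multiple of the next. The nonzero ones therefore have a common direction, which we take as $x_\lambda$. If all are zero, any unit eigenvector for $\lambda$ will do.
\end{proof}

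\begin{theorem}\label{main}
Let $A$ be Hermitian, let $u_0$ be any unit vector, and let $\{u_k\}$ be generated by Algorithm~\ref{alg}. Then the limits $\rho=\lim\rho_k$, $\alpha=\lim r_k$ and $u=\lim u_k$ exist. If $\alpha=0$, then $u$ is an eigenvector for the eigenvalue $\rho$. If $\alpha>0$, then both $\rho+\alpha$ and $\rho-\alpha$ are eigenvalues, and
\[
u=\frac{x_{\rho+\alpha}+x_{\rho-\alpha}}{\sqrt2}
\]
for corresponding unit eigenvectors $x_{\rho\pm\alpha}$.
\end{theorem}
\begin{proof}
If some $r_k$ is zero, the method has stopped at an eigenvector. Otherwise, Lemma~\ref{ray} shows that every limit point of $\{u_k\}$ has the form $u=\sum c_\lambda x_\lambda$ with $c_\lambda\geq0$ and $\sum c_\lambda^2=1$. Set $c_\mu=0$ when $\mu$ is not an eigenvalue. The two equations in \eqref{fixed} say that
\[
c_\lambda=0\quad\mbox{unless }\lambda=\rho\pm\alpha,
\qquad\qquad
\alpha\,\big(c_{\rho+\alpha}^2-c_{\rho-\alpha}^2\big)=0 .
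\]
Thus $c_\rho=1$ if $\alpha=0$, and $c_{\rho+\alpha}=c_{\rho-\alpha}=1/\sqrt2$ if $\alpha>0$. So the bounded sequence $\{u_k\}$ has exactly one limit point, and converges to it.
\end{proof}

The statement in \cite{ravi} lists one more alternative, in which the iterates approach the eigenspace of $\rho$ without converging (Case~3 of the proof there). By Theorem~\ref{main}, this can happen only if the method is continued, with arbitrary minimizers, after reaching $r_k=0$. In that event \eqref{pyth} shows that all later iterates lie in the eigenspace of $\rho=\rho_k$. Thus the result of \cite{ravi} holds with or without the stopping rule.

We turn to the order of convergence, which played no part above. As in \cite{ravi}, we adapt the classical computation of \cite[Theorem~4.7.1]{par}. The conclusion is stated in \cite{ravi} as $\Phi_{k+1}\leq\Phi_k^5$ for large $k$. Example~\ref{ex:plane} shows that this is false as written, and that the constant in the following version is best possible.

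\begin{theorem}\label{order}
Let $A$ be Hermitian. Suppose that the MSJD iterates have $r_k>0$ for all $k$ and converge to an eigenvector $x$. Let $\Phi_k\in[0,\pi/2]$ be the angle between $u_k$ and $x$. Then
\[
\limsup_{k\to\infty}\frac{\Phi_{k+1}}{\Phi_k^5}\leq1 .
\]
\end{theorem}
\begin{proof}
Let $Ax=\lambda x$. In the notation of Lemma~\ref{ray}, we have $x=x_\lambda$, $\cos\Phi_k=c_{k,\lambda}$ and $\sin^2\Phi_k=\sum_{\mu\neq\lambda}c_{k,\mu}^2>0$. Call an eigenvalue $\mu\neq\lambda$ \emph{active} if $c_{k,\mu}>0$ for some $k$. By \eqref{comp}, the same then holds for all later $k$. For large $k$, Equation~\eqref{comp} gives
\begin{equation}\label{update}
c_{k+1,\mu}=\frac{\gamma_k\,c_{k,\mu}}{(\mu-\rho_k)^2}>0
\qquad\mbox{if $\mu$ is active or $\mu=\lambda$.}
\end{equation}
Let $\nu$ be an active eigenvalue nearest to $\lambda$, and put $g=|\nu-\lambda|$. If $\mu$ is active and $|\mu-\lambda|>g$, then each step multiplies $c_{k,\mu}/c_{k,\nu}$ by $(\nu-\rho_k)^2/(\mu-\rho_k)^2$, which tends to $g^2/(\mu-\lambda)^2<1$. Since $c_{k,\nu}\leq\sin\Phi_k$, it follows that $c_{k,\mu}=o(\sin\Phi_k)$ for such $\mu$. Therefore
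\[
|\rho_k-\lambda|\leq\sum_{\mu\neq\lambda}|\mu-\lambda|\,c_{k,\mu}^2=(g+o(1))\sin^2\Phi_k .
\]
Every active $\mu$ has $|\mu-\rho_k|\geq g-|\rho_k-\lambda|$. So for large $k$, Equation~\eqref{update} yields
\[
\tan\Phi_{k+1}\leq\frac{(\rho_k-\lambda)^2}{(g-|\rho_k-\lambda|)^2}\,\tan\Phi_k
\leq(1+o(1))\sin^4\Phi_k\,\tan\Phi_k .
\]
As $\Phi_k\to0$, the result follows.
\end{proof}

\section{Examples}
The first example shows that both alternatives of Theorem~\ref{main} occur, and that Theorem~\ref{order} is sharp.

\begin{example}\label{ex:plane}
Let $A=\operatorname{diag}(0,1)$ and $u_k=(\cos\Phi_k,\sin\Phi_k)^T$, with $0<\Phi_0\leq\pi/4$. Then $\rho_k=\sin^2\Phi_k$, and \eqref{comp} gives $\tan\Phi_{k+1}=\tan^5\Phi_k$. If $\Phi_0=\pi/4$, the sequence is constant and $\rho=\alpha=1/2$. If $\Phi_0<\pi/4$, it converges to the eigenvector $(1,0)^T$, and
\[
\Phi_{k+1}=\arctan(\tan^5\Phi_k)=\Phi_k^5+\tfrac53\Phi_k^7+O(\Phi_k^9).
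\]
Hence $\Phi_{k+1}/\Phi_k^5\to1$, but $\Phi_{k+1}>\Phi_k^5$ for all large $k$.
\end{example}

The next example explains why we have avoided estimating the correction.

\begin{example}\label{ex:singular}
Let $A=\operatorname{diag}(-1,0,1)$ and $u_0=\frac13(2,1,2)^T$. Then $\rho_0=0$ is an eigenvalue, $r_0^2=8/9$, and the unique minimizer in Step~1 is $w_0=(0,3,0)^T$. The correction $d=w_0-u_0$ satisfies
\[
\|d\|^2=8,\qquad \frac{\|(A-\rho_0I)d\|^2}{\|d\|^2}=\frac19 .
\]
Lemma~3.3 of \cite{ravi} asserts that the first quantity is at most $1$ and that the second is at least $r_0^2$. Both assertions fail here.
\end{example}

The symmetry assumption is made in the abstract of \cite{ravi}, although it is not repeated in the theorem. It cannot be dropped, even for normal matrices.

\begin{example}\label{ex:normal}
Let $A=\operatorname{diag}(1,\omega,\omega^2)$ with $\omega=e^{2\pi i/3}$, and let $u_0=(1,1,1)^T/\sqrt3$. Then $\rho_0=0$ and $\|Aw\|=\|w\|$ for all $w$, so $w_0=u_0$. The sequence is constant, and $u_0$ is not in the span of any two eigenvectors.
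\end{example}

\section{With other choices of the next vector}
Theorem~\ref{residual} and Lemma~\ref{limit} use nothing about the iteration except \eqref{descent}. For instance, they remain valid for Hermitian $A$ if Step~2 is replaced by minimizing $\|(A-\rho_kI)v\|$ over the unit vectors $v$ of any subspace containing $w_k$. That subspace may be expanded or restarted at will.

Rayleigh quotient iteration also satisfies \eqref{descent}. This gives the convergence assertions of the Parlett-Kahan theorem \cite{pk,par} without the local theory. We do not reprove the rates or the instability assertion of that theorem.

\begin{theorem}[Parlett and Kahan]\label{rqi}
Let $A$ be Hermitian and $u_0$ a unit vector. Let $u_{k+1}=\sigma_k(A-\rho_kI)^{-1}u_k$, where $\sigma_k>0$ normalizes $u_{k+1}$, and suppose that no $\rho_k$ is an eigenvalue. Then $\rho=\lim\rho_k$ and $\alpha=\lim r_k$ exist. If $\alpha=0$, then $u_k$ converges, up to signs, to an eigenvector for $\rho$. If $\alpha>0$, there are unit eigenvectors $x_\pm$ for $\rho\pm\alpha$ such that
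\[
u_{2k}\to\frac{x_++x_-}{\sqrt2},\qquad u_{2k+1}\to\frac{x_+-x_-}{\sqrt2}.
\]
\end{theorem}
\begin{proof}
Every $w=u_k+(I-u_ku_k^\ast)t$ has $u_k^\ast w=1$, so
\[
\|(A-\rho_kI)u_{k+1}\|=\sigma_k=\sigma_ku_k^\ast w=u_{k+1}^\ast(A-\rho_kI)w\leq\|(A-\rho_kI)w\| .
\]
This is \eqref{descent}, and hence Theorem~\ref{residual} and Lemma~\ref{limit} apply. Choose unit eigenvectors $x_\lambda$ with $u_0=\sum c_{0,\lambda}x_\lambda$ and $c_{0,\lambda}\geq0$. Then $u_k=\sum c_{k,\lambda}x_\lambda$, with real coefficients given by $c_{k+1,\lambda}=\sigma_kc_{k,\lambda}/(\lambda-\rho_k)$.

As in the proof of Theorem~\ref{main}, Equation~\eqref{fixed} determines the squares of the coefficients of every limit point. Thus $|c_{k,\rho}|\to1$ if $\alpha=0$, and $|c_{k,\rho\pm\alpha}|\to1/\sqrt2$ if $\alpha>0$, while the other coefficients tend to zero. In the second case, $\rho-\alpha<\rho_k<\rho+\alpha$ for large $k$. So $c_{k,\rho+\alpha}$ eventually keeps its sign and $c_{k,\rho-\alpha}$ eventually alternates. Take $x_\pm$ to be $x_{\rho\pm\alpha}$ with suitable signs.
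\end{proof}

\section{Conclusion and future work}
For a Hermitian matrix, the global convergence of the exact MSJD method rests on two facts. A limit point solves its own least squares problem, and the component of the iterates in each eigenspace keeps its direction. Neither fact requires the shifted matrix to be invertible. Our results do not cover the truncated GMRES solves, or the restarted methods with Ritz and harmonic Ritz shifts, which are tested numerically in \cite{ravi}. It would be useful to know which of these variants satisfy \eqref{descent} up to an error small enough for the argument to survive.

\end{document}
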